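# ON CONSISTENCY OF A NONPARAMETRIC BAYES ESTIMATOR BASED ON MULTIVARIATE CENSORED DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be the distribution of a vector of $d$ lifetimes, right censored coordinatewise by an independent vector $C$ with distribution $G$. For $d=1$, Hong and Jung (1998) treated consistency of the beta process Bayes estimators without continuity of $F$ or $G$. For $d=2$ the Dirichlet process Bayes estimator can be inconsistent (Pruitt, 1992), and the consistent beta process estimator of Ghosh, Hjort, Messan and Ramamoorthi (2006) uses only part of the likelihood. For each $d$ we construct an explicit prior for $F$, depending neither on $G$ nor on the sample size $n$. Its full posterior is consistent for every $F$ and $G$, at every $t$ with $P(C\ge t)>0$. The Bayes estimator $\hat S_n$ of the survival function $S$ satisfies
$$E\sup_t P(C\ge t)\,(\hat S_n(t)-S(t))^2\le K n^{-1/3}\log^2 n\qquad(n\ge3),$$
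where $K$ depends only on $d$, and the same order holds almost surely. This rate is slower than the rate $1/n$ available for $d=1$ and is not claimed to be optimal.

*Mathematics Subject Classification.* 62G20, 62N02.

*Key words and phrases.* Nonparametric Bayes estimators, multivariate censored data, posterior consistency, iterative proportional fitting.

## 1. Introduction and Summary

Let $X_1,\dots,X_n$ be independent and identically distributed (i.i.d.) vectors of lifetimes with distribution $F$ on $(0,\infty)^d$, and let $C_1,\dots,C_n$ be censoring vectors in $[0,\infty]^d$. The data are
$$T_{ij}=\min\{X_{ij},C_{ij}\},\qquad \delta_{ij}=1_{\{X_{ij}\le C_{ij}\}},\qquad i\le n,\ j\le d.$$
They say that $X_i$ lies in the box $B_i=\prod_j B_{ij}$, whose side $B_{ij}$ is $\{T_{ij}\}$ if $\delta_{ij}=1$ and $(T_{ij},\infty)$ otherwise. Inequalities between vectors are required in every coordinate. The survival function of $F$ is $S_F(t)=F\{x:x>t\}$, $t\in[0,\infty)^d$.

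For $d=1$ the large sample behavior of nonparametric Bayes estimators (NPBE) is well understood. Susarla and Van Ryzin (1978) treated the Dirichlet process for continuous lifetime and censoring distributions. Hong and Jung (1998) treated the beta process of Hjort (1990) and dropped continuity. Their bound for the mean square error of the cumulative hazard is of order $1/n$ at each time at which the probability of being at risk is positive. Kim and Lee (2001, 2004) obtained consistency and Bernstein–von Mises theorems for wider classes of processes neutral to the right.

For $d=2$ there are good frequentist estimators. That of Dabrowska (1988) is $\sqrt n$-consistent on rectangles where the probability of being at risk is positive (Gill, van der Laan and Wellner, 1995), and van der Laan (1996) gave an efficient estimator under regularity conditions. On the Bayesian side, Pruitt (1992) showed that the Dirichlet process can be inconsistent. Ghosh, Hjort, Messan and Ramamoorthi (2006) extended his example and introduced a bivariate beta process. They obtain consistency by discarding part of the likelihood, so their estimator is not the posterior mean given the data. The method of Schwartz (1965) applies to densities in the Kullback–Leibler support of a prior, but says nothing about other distributions.

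The following question therefore remains. *For $d\ge2$, is there a prior for $F$ alone whose Bayes estimator is consistent whatever the lifetime and censoring distributions are?* We know of no earlier answer. We answer it affirmatively, with a distribution-free rate whose exponent does not depend on $d$.

The prior places a random table of probabilities on a random grid. For an integer $M\ge1$ put $U=\{1,\dots,M\}^d$ and $V=\{0,\dots,M\}^d$. A *table* is a strictly positive probability function on $U$. For $a\in V$ and $u\in U$ let
$$A_a(u)=\{u'\in U:\ u'_j=u_j\text{ if }u_j\le a_j,\quad u'_j>a_j\text{ if }u_j>a_j\}. \tag{1.1}$$
This is what is known about $u$ after censoring at $a$. For fixed $a$ these sets partition $U$. For a table $p$, $b\in V$ and $|\eta|<1$, define the table
$$p^{b,\eta}(u)=p(u)\left[1+\eta\left(1_{\{u>b\}}-p\{u':u'>b\}\right)\right].$$
Let $p^\uparrow$ be the law obtained by drawing $u$ from $p$ and replacing each coordinate by $M$, independently with probability $1/2$.

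**Definition 1.1.** Two kinds of *instruction* act on a pair $(p,q)$ of tables. Their parameters are $a,b\in V$ and $|\eta|,\lambda\in\{2^{-4},2^{-5},\dots\}$.

(a) The instruction $\mathrm{rake}(a,b,\eta)$ keeps $p$ and replaces $q(u)$ by
$$q(u)\,\frac{q(A_a(u))+p^{b,\eta}(A_a(u))}{2\,q(A_a(u))}. \tag{1.2}$$
Its length is $2d\log(M+1)+\log(1/|\eta|)$.

(b) The instruction $\mathrm{mix}(\lambda)$ replaces $p$ by
$$p'=\frac{p+\tilde q}2,\qquad \tilde q=(1-\lambda)q+\lambda\Big(\frac{p+q}2\Big)^{\uparrow}, \tag{1.3}$$
and replaces $q$ by the uniform table. Its length is $\log(1/\lambda)$.

A *program* $\omega$ is a finite string of instructions which is empty or ends with a mix. Its length $|\omega|$ is the sum of the lengths of its instructions. Started from two uniform tables, it ends with a pair whose first member is denoted by $p_\omega$.

The sum of $e^{-\text{length}}$ over all instructions is $3/8$. Hence, for each $M$,
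$$\sum_\omega e^{-|\omega|}\le2. \tag{1.4}$$

**Definition 1.2.** Choose $(M,\omega)$ with probability proportional to $\exp(-M-|\omega|^{3/2})$. Independently for each $j\le d$, let the *atoms* $\theta_j=\{\theta_{j1}<\dots<\theta_{jM}\}$ be an ordered sample of size $M$ from the standard exponential distribution $\alpha$. Let $F$ give mass $p_\omega(u)$ to the point $(\theta_{1u_1},\dots,\theta_{du_d})$, $u\in U$. The law $\Pi$ of $F$ is called the *raking prior*.

Let $Z_j$ be the set of distinct uncensored values in coordinate $j$, and let $D_j$ be its size. For $M\ge\max_jD_j$, let $Q_M$ be the law of $\theta$ when each $\theta_j$ consists of $Z_j$ and $M-D_j$ independent draws from $\alpha$. The posterior $\Pi_n$ is the normalization of the measure
$$e^{-M-|\omega|^{3/2}}\prod_{j=1}^d\frac{M!}{(M-D_j)!}\;L(\omega,\theta)\,Q_M(d\theta),\qquad L(\omega,\theta)=\prod_{i=1}^nF(B_i). \tag{1.5}$$
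To see this, note that for $f\ge0$, with $\theta'$ a sample of size $M-D$ from $\alpha$,
$$E\sum_{Z\subset\theta_j,\,|Z|=D}f(Z,\theta_j)=\frac{M!}{(M-D)!}\int_{z_1<\dots<z_D}Ef(z,z\cup\theta')\,\alpha^D(dz).$$
Apply this in each coordinate, fixing the censoring vectors, the indicators and the ordering (with ties) of the uncensored values. It shows that (1.5) is, up to a constant, the joint law of parameter and data disintegrated with respect to $\prod_j\alpha^{D_j}$.

The total mass of (1.5) is finite and positive for every data set, as the proof of Lemma 2.1 shows. Consequently all versions of the posterior agree almost surely when the true distribution has a density. As is customary for Dirichlet and beta processes, we use the one formula (1.5) for all data sets. The NPBE under squared error loss is
$$\hat F_n=\int F\,\Pi_n(dF),\qquad \hat S_n=S_{\hat F_n}.$$

We study it from the frequentist point of view under the following assumptions.

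(A1) The $X_i$ are i.i.d. with an arbitrary distribution $F_0$ on $(0,\infty)^d$, with survival function $S_0$.

(A2) The sequence $(C_i)$ is independent of the sequence $(X_i)$.

The $C_i$ may be fixed or mutually dependent. Their ties with the lifetimes are unrestricted. The values $C_{ij}=0$ and $C_{ij}=\infty$ describe missing and fully observed coordinates. The loss is
$$\ell_n(F)=\frac1n\sum_{i=1}^n\sup_{t\le C_i}\big(S_F(t)-S_0(t)\big)^2. \tag{1.6}$$
Some statements also use the assumption of the random censorship model:

(A3) The $C_i$ are i.i.d. with an arbitrary distribution $G$. We write $\bar G(t)=P(C_1\ge t)$.

Put $\varepsilon_n=n^{-1/3}\log^2n$. Section 2 shows under (A1) and (A2) that the posterior concentrates on $\{\ell_n\le K\varepsilon_n\}$, with $K$ depending only on $d$, and deduces mean square consistency. Section 3 gives the almost sure statements. Independence of the censoring matters: when observation depends on a covariate in an unrestricted way, estimators that ignore the mechanism are not uniformly consistent (Robins and Ritov, 1997; Ritov, Bickel, Gamst and Kleijn, 2014). The prior is not conjugate, and we make no claim about efficient computation.

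The idea of the proof is that a program with a wrong survival function has a short continuation with much larger likelihood. The exponent $3/2$ makes this continuation affordable. It also keeps programs too short to fit the accidental pairing of lifetimes with censoring vectors.

Several ingredients have known origins. Formula (1.2) is a damped form of the raking of Deming and Stephan (1940). Its analysis by a telescoping logarithm is in the spirit of Csiszár (1975) and of the regularity arguments of Trevisan, Tulsiani and Vadhan (2009). Correcting a fit by likelihood-increasing steps aimed at a functional is the idea of van der Laan and Rubin (2006). Description length penalties are used by Barron and Cover (1991), and rapidly decreasing model weights are used for everywhere consistency in binary regression by Diaconis and Freedman (1993).

## 2. Mean square consistency

Assume (A1) and (A2), and let $n\ge3$. The letter $K$ denotes constants depending only on $d$, and $x\lesssim y$ means $x\le Ky$.

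Call $\theta$ *admissible* if every side $B_{ij}$ contains an atom of $\theta_j$. Since tables are strictly positive, this is equivalent to $L(\omega,\theta)>0$, for any $\omega$. The posterior is carried by admissible $\theta$.

**Lemma 2.1.** *There is $K_0\ge1$, depending only on $d$, such that with $R=K_0n\log n$ and for every data set,*
$$\Pi_n\{M+|\omega|^{3/2}>R\}\le e^{-n}. \tag{2.1}$$

*Proof.* Put $\beta_j=1$ if every censored side $B_{ij}$ in coordinate $j$ meets $Z_j$. Otherwise let $\beta_j>0$ be the $\alpha$-measure of the smallest censored side. Let $\beta=\prod_j\beta_j$. The $Q_M$-probability of admissibility is at most $M^d\beta$, and it is at least $\beta$ when $M=n+1$.

Taking $M=n+1$ and the empty program shows that the total mass of (1.5) is at least $e^{-n-1}(n+1)^{-dn}\beta$. With $r=d(n+1)$, the mass of a given $(M,\omega)$ is at most $e^{-M-|\omega|^{3/2}}M^r\beta$. Since $M^re^{-M/2}\le r^r$,
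$$\Pi_n\{(M,\omega)\}\le\exp\big(Kn\log n-M/2-|\omega|^{3/2}\big).$$
We have $\frac34x^{3/2}\ge x-1$ for $x\ge0$. On the set in (2.1) it follows that
$$M/2+|\omega|^{3/2}\ge R/4+M/4+|\omega|-1.$$
Sum over $\omega$ by (1.4), then over $M$, and choose $K_0$ large. ∎

For tables $p,q$ and nonempty $A\subset U$ put
$$g_{p,q}(A)=\frac{q(A)-p(A)}{q(A)+p(A)}=\tanh\Big(\frac12\log\frac{q(A)}{p(A)}\Big).$$
Let $\phi(x)=x-x^2/16$, which is increasing and 2-Lipschitz on $[-1,1]$. Given probability measures $\nu$ on $U$ and $\Gamma$ on $V$, define
$$\Psi(p,q)=\iint\phi\big(g_{p,q}(A_a(u))\big)\,d\nu(u)\,d\Gamma(a),$$
$$\Lambda(p)=\int\max_{b\le a}\big(\nu\{u>b\}-p\{u>b\}\big)^2\,d\Gamma(a).$$
The next lemma converts the error $\Lambda$ into the quantity $\Psi$, which will bound a gain in likelihood from below.

**Lemma 2.2.** *For all $\nu,\Gamma,p$ and every integer $s\ge1$, there is a string of fewer than $s$ rake instructions, all with $|\eta|\ge1/(32n)$, which turns $(p,\text{uniform})$ into a pair $(p,q)$ satisfying*
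$$\Psi(p,q)\ge\frac{\Lambda(p)}{100}-\frac1{n^2}-\frac{d\log M}s. \tag{2.2}$$

*Proof.* For each $a\in V$ let $b(a)\le a$ attain the maximum in $\Lambda(p)$, and put
$$\Delta(a)=\nu\{u>b(a)\}-p\{u>b(a)\},\qquad D(a)=\max\{|\Delta(a)|,1/n\}.$$
Choose $\eta(a)$ so that $\eta(a)\Delta(a)\ge0$ and $|\eta(a)|$ is the power of two in $(D(a)/32,\,D(a)/16]$. Considering the cases $|\Delta(a)|\ge1/n$ and $|\Delta(a)|<1/n$ separately gives
$$\tfrac12\eta(a)\Delta(a)-\eta(a)^2\ge\Delta(a)^2/100-n^{-2}. \tag{2.3}$$

Draw $a_1,\dots,a_s$ independently from $\Gamma$. Let $q_0$ be uniform, and obtain $q_r$ from $q_{r-1}$ by $\mathrm{rake}(a_r,b(a_r),\eta(a_r))$. Fix $r$ and $u$, and abbreviate $A=A_{a_r}(u)$, $b=b(a_r)$ and $\eta=\eta(a_r)$. Because $b\le a_r$, the indicator of $\{u'>b\}$ is constant on $A$. Thus
$$p^{b,\eta}(A)=(1+\xi)\,p(A),\qquad \xi=\eta\big(1_{\{u>b\}}-p\{u'>b\}\big),\qquad|\xi|\le|\eta|\le\tfrac1{16}.$$
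Put
$$g=g_{p,q_{r-1}}(A),\qquad h=g_{p^{b,\eta},\,q_{r-1}}(A),\qquad v=\frac{\xi}{2+\xi}.$$
By (1.2), $1+h=q_{r-1}(u)/q_r(u)$.

The addition formula for $\tanh$ gives $g=(h+v)/(1+hv)$. Hence $g=h+v-ghv$ and $|g|\le|h|+|v|$. It follows that $|ghv|\le h^2/16+v^2$ and $g^2/16\le(h^2+v^2)/8$, so
$$\phi(g)\ge\big(h-\tfrac14h^2\big)+\big(v-\tfrac98v^2\big).$$
On $(-1,1)$ we have $h-h^2/4\ge\log(1+h)$. Also $v=\xi/2-\xi v/2$ and $|v|\le0.52|\xi|$, so that $v-\frac98v^2\ge\xi/2-\xi^2$. Therefore
$$\phi\big(g_{p,q_{r-1}}(A_{a_r}(u))\big)\ge\log\frac{q_{r-1}(u)}{q_r(u)}+\frac\xi2-\eta^2. \tag{2.4}$$

Integrate (2.4) with respect to $\nu$, sum over $r$, and take expectations. The logarithms add up to $\log(q_0(u)/q_s(u))\ge-d\log M$. The $\nu$-integral of $\xi$ is $\eta(a_r)\Delta(a_r)$, and $a_r$ is independent of $q_{r-1}$. By (2.3),
$$\frac1s\sum_{r=1}^sE\,\Psi(p,q_{r-1})\ge\frac{\Lambda(p)}{100}-\frac1{n^2}-\frac{d\log M}s.$$
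So (2.2) holds with $q=q_{r-1}$ for some $r\le s$ and some values of $a_1,\dots,a_{r-1}$. ∎

For a function $f$ on the pairs $(X_l,C_i)$, write
$$\mathbb P_nf=\frac1n\sum_if(X_i,C_i),\qquad \mathbb Pf=\frac1{n^2}\sum_{i,l}f(X_l,C_i).$$

**Lemma 2.3.** *Let $\mathcal H$ be a finite family of such functions with values in $[-1,1]$. It may depend on $C_1,\dots,C_n$ and on the unordered sample $\{X_1,\dots,X_n\}$. With probability at least $1-e^{-n^{2/3}}$,*
$$\mathbb P_nf\ge\mathbb P\phi(f)-\frac{32}n\big(\log|\mathcal H|+n^{2/3}\big)\qquad\text{for all }f\in\mathcal H. \tag{2.5}$$

*Proof.* Condition on the $C_i$ and on the unordered sample. By (A1) and (A2), the lifetimes are then assigned to the censoring vectors by a uniform random permutation $\pi$. The permanent inequality of Carlen, Lieb and Loss (2006) states that for nonnegative numbers $y_{li}$,
$$E\prod_{i=1}^ny_{\pi(i)i}\le\prod_{i=1}^n\Big(\frac1n\sum_{l=1}^ny_{li}^2\Big)^{1/2}.$$
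Combine it with the arithmetic–geometric mean inequality and with $e^x\le1+x+x^2$ for $|x|\le1$. We get
$$Ee^{-n\mathbb P_nf/32}\le\big(\mathbb Pe^{-f/16}\big)^{n/2}\le e^{-n\mathbb P\phi(f)/32}.$$
Markov's inequality and a union bound give (2.5). ∎

We now transfer the sample to the grid. Given $M$ and $\theta$, define $\rho(x)\in U$ and $\sigma(c)\in V$ by
$$\rho_j(x_j)=\min\big\{M,\,1+\#\{l:\theta_{jl}<x_j\}\big\},\qquad\sigma_j(c_j)=\#\{l:\theta_{jl}\le c_j\}.$$
With $\theta_{j0}=0$, we have for $x_j>0$ and $0\le l<M$
$$\rho_j(x_j)\le l\iff x_j\le\theta_{jl}. \tag{2.6}$$
From now on $\nu$ and $\Gamma$ are the empirical distributions of the $\rho(X_i)$ and of the $\sigma(C_i)$.

Let $\theta$ be admissible. If $\delta_{ij}=1$, then $X_{ij}$ is the atom with index $\rho_j(X_{ij})\le\sigma_j(C_{ij})$. If $\delta_{ij}=0$, then $\sigma_j(C_{ij})<M$, and (2.6) gives $\rho_j(X_{ij})>\sigma_j(C_{ij})$. Hence for every program $\omega$,
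$$F(B_i)=p_\omega\big(A_{\sigma(C_i)}(\rho(X_i))\big),\qquad S_F(t)=p_\omega\{u>\sigma(t)\}. \tag{2.7}$$

Fix $s=\lceil n^{1/3}\rceil$ and $N=\lceil n^{2/3}\rceil$, and let $\lambda$ be the power of two in $(n^{-1/3}/32,\,n^{-1/3}/16]$. Put
$$k_0=s\big[2d\log(R+1)+\log(32n)\big]\lesssim n^{1/3}\log n,\qquad k=R^{2/3}+k_0\lesssim(n\log n)^{2/3}.$$
A *continuation* of $\omega$ is a program $\omega'$ consisting of $\omega$, then fewer than $s$ rake instructions with $|\eta|\ge1/(32n)$, and then $\mathrm{mix}(\lambda)$. If $M\le R$, it satisfies $|\omega'|\le|\omega|+k_0$.

**Lemma 2.4.** *With probability at least $1-e^{-n^{2/3}}$ the following holds simultaneously for all $(M,\omega)$ with $M+|\omega|^{3/2}\le R$, all admissible $\theta$ and all continuations $\omega'$ of $\omega$. If $(p,q)$, with $p=p_\omega$, is the pair just before the last mix of $\omega'$, then*
$$\frac1n\log\frac{L(\omega',\theta)}{L(\omega,\theta)}\ge\Psi(p,q)-K\varepsilon_n. \tag{2.8}$$

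*Proof.* Let $p'=p_{\omega'}$ and $\tilde q$ be as in (1.3), and put
$$g(A)=g_{p,\tilde q}(A)=1-p(A)/p'(A).$$
Since $\log y\ge1-1/y$ and $\tilde q\ge(1-\lambda)q$,
$$\log\frac{p'(A)}{p(A)}\ge g(A)\ge g_{p,q}(A)-\lambda. \tag{2.9}$$
We approximate $g(A_a(u))$ from below by a member of a small family. The construction is made for every $\theta$, admissible or not, so that the family does not depend on the ordering of the sample.

*Step 1: cells.* In coordinate $j$, call the following elements of $\{0,\dots,M\}$ *cuts*:

- the numbers $0$, $M-1$ and $M$;
- the $j$th coordinates of all $a$ and $b$ that occur in $\omega'$;
- the quantiles of orders $1/N,2/N,\dots,1$ of the $j$th marginal of $\Gamma$.

Each instruction has length greater than 1, so there are at most $2k+N+3$ cuts in each coordinate. A *cell* is a product of integer intervals $(l,l']$ with $l,l'$ consecutive cuts. Operations (1.2) and (1.3), with parameters from $\omega'$, preserve the property of being constant on cells. Hence $p$ and $p'$ are constant on cells.

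For $a\in V$ let $a_j^-$ be the largest cut not above $a_j$, and $a_j^+$ the smallest cut not below it. The interval $I_j(a)=(a_j^-,a_j^+]$ is empty if $a_j$ is a cut. Because the quantiles are cuts,
$$\Gamma\{a:\ l\in I_j(a)\}\le1/N\qquad\text{for every }l\text{ and }j. \tag{2.10}$$

*Step 2: the approximation.* If $u_j\in I_j(a)$ for some $j$, put $e(u,a)=1$ and $f(u,a)=-1$. Otherwise the sets $A^\pm=A_{a^\pm}(u)$ satisfy $A^+\subset A_a(u)\subset A^-$, and we put
$$e(u,a)=\frac{p'(A^-\setminus A^+)}{p'(A^-)},\qquad f(u,a)=\max\{g(A^-)-2e(u,a),\,-1\}.$$
The number $g(A)$ is the $p'$-average over $A$ of the function $1-p/p'$, which takes values in $[-1,1]$. In the second case this gives $|g(A_a(u))-g(A^-)|\le2e(u,a)$. In both cases, therefore,
$$g(A_a(u))-4e(u,a)\le f(u,a)\le g(A_a(u)). \tag{2.11}$$

*Step 3: the mean of $e$.* By (2.10) the first case has $\nu\times\Gamma$-measure at most $d/N$. For $J\subset\{1,\dots,d\}$ let
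$$\Phi_J(u)=\{u':u'_j=u_j\text{ for }j\in J\}.$$
In the second case take $J=\{j:u_j\le a_j^-\}$ and $J'=\{j\in J:u_j<M\}$. Then $A^-\subset\Phi_J(u)$, and $A^-$ contains the point $u^*$ which agrees with $u$ on $J'$ and equals $M$ elsewhere.

Write $m=(p+q)/2$. The definition of $m^\uparrow$ gives
$$m^\uparrow(u^*)\ge2^{-d}m(\Phi_{J'}(u)),\qquad m^\uparrow(\Phi_{J'}(u))\le m(\Phi_{J'}(u)).$$
By (1.3), $\frac\lambda2m^\uparrow\le p'\le m+m^\uparrow$. Consequently
$$p'(A^-)\ge\lambda2^{-d-1}m(\Phi_{J'}(u))\ge\lambda2^{-d-2}p'(\Phi_J(u)).$$
Every point $u'$ of $A^-\setminus A^+$ has $u'_j\in I_j(a)$ for some $j$. Summing over all possible $J$, we obtain in the second case
$$e(u,a)\le\frac{2^{d+2}}\lambda\sum_J\sum_{j=1}^dp'\big(u'_j\in I_j(a)\,\big|\,\Phi_J(u)\big).$$
For fixed $u$, $J$ and $j$, the $\Gamma$-integral of the conditional probability is at most $1/N$ by (2.10). Thus
$$\iint e\,d\nu\,d\Gamma\le\frac dN+\frac{d\,2^{2d+2}}{\lambda N}\lesssim n^{-1/3}. \tag{2.12}$$

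*Step 4: counting.* Let $\mathcal H$ consist of the functions $(X_l,C_i)\mapsto f(\rho(X_l),\sigma(C_i))$ obtained from all $M,\omega'$ as in the statement and all $\theta$. The value $f(u,a)$ depends on $u$ only through its cell, and on $a$ only through $(a^-,a^+)$. So a member of $\mathcal H$ is determined by the following choices.

- The number $M$ and the program $\omega'$, which determine $p$ and $p'$. By (1.4) there are at most $2Re^k$ choices.
- The quantile cuts, with at most $(R+1)^{dN}$ choices.
- In each coordinate, three nondecreasing maps from $n$ ordered values to the cuts. One gives the right end of the interval containing $\rho_j(X_{lj})$, and two give $\sigma_j(C_{ij})^\pm$. Altogether there are at most $(n+1)^{3d(2k+N+3)}$ choices.

Hence $\log|\mathcal H|\lesssim(k+N)\log n\lesssim n\varepsilon_n$, and Lemma 2.3 applies. On the event (2.5), for admissible $\theta$, relations (2.7), (2.9) and (2.11) give
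$$\frac1n\log\frac{L(\omega',\theta)}{L(\omega,\theta)}\ge\mathbb P_nf\ge\iint\phi(f)\,d\nu\,d\Gamma-K\varepsilon_n.$$
By (2.9) and (2.11), $\phi(f(u,a))\ge\phi(g_{p,q}(A_a(u)))-2\lambda-8e(u,a)$. Now (2.12) proves (2.8). ∎

Let $S_n(t)=n^{-1}\#\{l:X_l>t\}$ be the empirical survival function of the lifetimes themselves.

**Lemma 2.5.** *With probability at least $1-e^{-n^{2/3}}$, for all $M$ and all admissible $\theta$,*
$$\frac1n\sum_{i=1}^n\sup_{t\le C_i}\big|\nu\{u>\sigma(t)\}-S_n(t)\big|\lesssim\varepsilon_n. \tag{2.13}$$

*Proof.* Apply Lemma 2.3 to the indicators of the sets $\{(x,c):x_j\in I,\ c_j\ge y\}$, with $j\le d$, $I$ an interval and $y\ge0$. On the pairs $(X_l,C_i)$ there are at most $d(n+1)^3$ different ones. On the resulting event, for each such indicator $f$,
$$\mathbb P_nf=0\quad\text{implies}\quad\mathbb Pf\lesssim n^{-1/3}. \tag{2.14}$$

Fix $t$ and $j$. Let $I$ be the set of $x_j>0$ for which exactly one of the inequalities $x_j>t_j$ and $\rho_j(x_j)>\sigma_j(t_j)$ holds. If $\sigma_j(t_j)=l<M$, then $I=(\theta_{jl},t_j]$ by (2.6). If $\sigma_j(t_j)=M$, then $I=(t_j,\infty)$. In either case $I$ contains no atom, and the conditions $X_{ij}\in I$, $C_{ij}\ge t_j$ would imply $B_{ij}\subset I$. By admissibility no $i$ satisfies these conditions.

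Let $r_{ij}=\#\{l:C_{lj}\ge C_{ij}\}$. If $t\le C_i$, then (2.14) shows that the proportion of $X_{1j},\dots,X_{nj}$ lying in $I$ is $\lesssim n^{2/3}/r_{ij}$. The $i$th supremum in (2.13) is therefore $\lesssim\sum_jn^{2/3}/r_{ij}$. Since $\sum_i1/r_{ij}\le1+\log n$, this proves (2.13). ∎

We also use the inequality of Kiefer (1961). For i.i.d. vectors with any distribution,
$$P\Big\{\sup_t|S_n(t)-S_0(t)|>x\Big\}\le Ke^{-nx^2},\qquad x>0. \tag{2.15}$$
The same bound holds for closed upper orthants.

**Theorem 2.6.** *Assume (A1) and (A2). There is a constant $K$, depending only on $d$, such that for all $n\ge3$ the posterior of the raking prior satisfies*
$$E\,\Pi_n\{F:\ell_n(F)>K\varepsilon_n\}\le5e^{-n^{2/3}}, \tag{2.16}$$
$$E\,\ell_n(\hat F_n)\le E\int\ell_n\,d\Pi_n\le K\,\frac{\log^2n}{n^{1/3}}. \tag{2.17}$$

*Proof.* With probability at least $1-3e^{-n^{2/3}}$, the conclusions of Lemmas 2.4 and 2.5 hold and $\sup_t(S_n(t)-S_0(t))^2\lesssim n^{-1/3}$. We work on this event.

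Fix $M$ and an admissible $\theta$. Call $\omega$ *bad* if $M+|\omega|^{3/2}\le R$ and $\Lambda(p_\omega)>K_1\varepsilon_n$, where $K_1$ is chosen below. For a bad $\omega$, let $\omega'$ be the continuation formed with the instructions of Lemma 2.2. Since $d\log M/s\lesssim\varepsilon_n$, inequalities (2.2) and (2.8) give
$$\log\frac{L(\omega',\theta)}{L(\omega,\theta)}\ge\Big(\frac{K_1}{100}-K\Big)n\varepsilon_n.$$
The increase of the penalty in the prior is
$$|\omega'|^{3/2}-|\omega|^{3/2}\le\tfrac32k^{1/2}k_0\lesssim n^{2/3}\log^{4/3}n\le n\varepsilon_n.$$
So $K_1$ can be chosen, depending only on $d$, such that
$$e^{-|\omega|^{3/2}}L(\omega,\theta)\le e^{-n^{2/3}}\,e^{-|\omega'|^{3/2}}L(\omega',\theta).$$

The map $\omega\mapsto\omega'$ is injective, because $\omega$ is recovered by deleting the last mix and the run of rake instructions before it. Therefore
$$\sum_{\omega\text{ bad}}e^{-|\omega|^{3/2}}L(\omega,\theta)\le e^{-n^{2/3}}\sum_{\omega}e^{-|\omega|^{3/2}}L(\omega,\theta).$$
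The remaining factors in (1.5) do not involve $\omega$. Integrating over $\theta$, summing over $M$ and using Lemma 2.1, we obtain
$$\Pi_n\{\Lambda(p_\omega)>K_1\varepsilon_n\}\le e^{-n^{2/3}}+e^{-n}. \tag{2.18}$$

By (2.7), $S_F(t)-S_0(t)$ is the sum of the three differences
$$p_\omega\{u>\sigma(t)\}-\nu\{u>\sigma(t)\},\qquad\nu\{u>\sigma(t)\}-S_n(t),\qquad S_n(t)-S_0(t).$$
For the first, note that $t\le C_i$ implies $\sigma(t)\le\sigma(C_i)$. The second is at most 1 in absolute value, so (2.13) also bounds its square. Thus $\ell_n(F)\le3\Lambda(p_\omega)+K\varepsilon_n$ for every admissible $\theta$. Together with (2.18) this proves (2.16).

Since $\ell_n$ is convex and bounded by 1, (2.17) follows from (2.16) and Jensen's inequality, after enlarging $K$. ∎

Under (A3) define
$$w(F)=\sup_t\bar G(t)\big(S_F(t)-S_0(t)\big)^2,$$
and write $F(t)=F\{x:x\le t\}$.

**Corollary 2.7.** *Assume (A1), (A2) and (A3). Then for $n\ge3$, with $K$ depending only on $d$,*
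$$E\sup_t\bar G(t)\big(\hat S_n(t)-S_0(t)\big)^2\le E\int w\,d\Pi_n\le K\varepsilon_n, \tag{2.19}$$
$$E\sup_t\bar G(t)\big(\hat F_n(t)-F_0(t)\big)^2\le K\varepsilon_n. \tag{2.20}$$

*Proof.* Let $\bar G_n(t)=n^{-1}\#\{i:C_i\ge t\}$. By (1.6), $\bar G_n(t)(S_F(t)-S_0(t))^2\le\ell_n(F)$ for every $t$. Hence
$$w(F)\le\ell_n(F)+\sup_t|\bar G_n(t)-\bar G(t)|. \tag{2.21}$$
By Kiefer's inequality the last term has expectation $\lesssim n^{-1/2}$. So (2.19) follows from (2.17) and the convexity of $w$.

For $J\subset\{1,\dots,d\}$ let $t^J$ agree with $t$ on $J$ and vanish elsewhere. Then $F(t)=\sum_J(-1)^{|J|}S_F(t^J)$ and $\bar G(t^J)\ge\bar G(t)$. Therefore
$$\sup_t\bar G(t)(F(t)-F_0(t))^2\le4^dw(F), \tag{2.22}$$
which proves (2.20). ∎

We do not know whether, for $d\ge2$, some prior for $F$ alone attains the order $1/n$ for all $F_0$ and $G$.

## 3. Almost sure consistency

Posterior means form a martingale in $n$ under the prior predictive law, but in general not under $F_0$. We therefore derive almost sure convergence from the exponential bound (2.16).

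**Theorem 3.1.** *Assume (A1) and (A2). There is a constant $K$, depending only on $d$, such that almost surely, for all large $n$,*
$$\ell_n(\hat F_n)\le\int\ell_n\,d\Pi_n\le K\varepsilon_n. \tag{3.1}$$
*If (A3) also holds, the same is true with $w$ in place of $\ell_n$.*

*Proof.* Let $K$ be the constant in (2.16). Then
$$E\sum_{n\ge3}\varepsilon_n^{-1}\,\Pi_n\{\ell_n>K\varepsilon_n\}<\infty,$$
so the terms of the series tend to zero almost surely. As $\ell_n\le1$, we get $\int\ell_n\,d\Pi_n\le(K+1)\varepsilon_n$ for all large $n$. Jensen's inequality gives (3.1).

Under (A3), Kiefer's inequality and the Borel–Cantelli lemma show that almost surely $\sup_t|\bar G_n(t)-\bar G(t)|\le\varepsilon_n$ for all large $n$. The last assertion follows from (2.21). ∎

**Corollary 3.2.** *Assume (A1), (A2) and (A3). Almost surely, for every $\gamma>0$,*
$$\sup_{t:\,\bar G(t)\ge\gamma}\Big(|\hat S_n(t)-S_0(t)|+|\hat F_n(t)-F_0(t)|\Big)=O\big(n^{-1/6}\log n\big).$$
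*If $\bar G(t)>0$ for all $t\in[0,\infty)^d$, then also*
$$\int\sup_t|S_F(t)-S_0(t)|\,\Pi_n(dF)\longrightarrow0\qquad\text{almost surely.}$$

*Proof.* The first assertion follows from Theorem 3.1 and (2.22).

For the second, let $\tau=(r,\dots,r)$ and let $e_j$ be the $j$th unit vector. If $t\le\tau$ fails, then $t_j>r$ for some $j$, and hence $S_F(t)\le S_F(re_j)$ and $S_0(t)\le S_0(re_j)$. Since $re_j\le\tau$, we obtain
$$\sup_t|S_F(t)-S_0(t)|\le\big(w(F)/\bar G(\tau)\big)^{1/2}+\max_jS_0(re_j).$$
Integrate with respect to $\Pi_n$, let $n\to\infty$ using Theorem 3.1, and then let $r\to\infty$. ∎
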